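# Stability and Exact Rate of Distributed Gradient Play in Large Random Quadratic Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study consensus-based gradient play in $n$-player quadratic games with scalar unconstrained actions, unit own curvature and random interactions, as $n\to\infty$. The interaction coefficients are centered, and either Gaussian or bounded with a bounded density. They have variance $s^2/n$ and correlation $\tau\in(-1,1)$ within each pair of players. Under full information, gradient play with a small step converges when $s(1+\tau)<1$, a range that contains non-monotone games. For $\tau\ge0$ we prove that the distributed algorithm converges with high probability in this whole range, with a constant step size. This holds on every strongly connected network with self-weights bounded below and polynomially bounded hitting times. For symmetric weights we also determine the rate in this range up to a factor $1+o(1)$. For $\tau<0$ we prove a dichotomy on symmetric networks with a single time scale. If the relaxation time of the network is negligible compared with an explicit absorption time, the full-information threshold persists. If the two times are comparable, the algorithm diverges even in some strongly monotone ensembles.

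## I. Introduction

In many networked systems, the cost of an agent depends on actions that the agent cannot observe. Distributed gradient play is the basic method for finding a Nash equilibrium in this situation. Each player estimates the joint action, averages this estimate with those of her neighbors, and corrects her own coordinate by a gradient step.

Tatarenko and Nedić [1] prove geometric convergence of this method in strongly monotone games and compare it with the GRANE algorithm [2]. Bianchi and Grammatico [3] obtain larger step sizes for a close variant, and the work [4] adds operator extrapolation. All these guarantees concern the worst case, and their step sizes vanish with the spectral gap of the network. Experiments behave differently. The paper [1] runs a random quadratic game on a random tree with step size $0.05$, and [3] observes convergence of the same algorithm at 500 times the certified step. This leaves open which step sizes work in a typical game, how fast the method is, and whether partial information reduces the set of games it solves.

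We address these questions for the quadratic games simulated in [1], with unit own curvature and centered random interactions of strength $s$ and pairwise correlation $\tau$. All results are asymptotic in $n$ and assume self-weights bounded below and polynomially bounded hitting times.

1. If $s(1+|\tau|)<1$, a constant step size works on every such strongly connected network, directed or not. For $\tau\ge0$ this is the entire full-information range. Neither monotonicity nor doubly stochastic weights are needed.
2. For symmetric weights and $\tau\ge0$, the rate in this range is given by a deterministic equation involving absorption times of a random walk.
3. For $\tau<0$, on symmetric networks with a single time scale, we determine when the full-information range persists. With lazy random walk weights, it persists at step size $1/2$ on expanders and on tori of dimension at least two. On a ring it requires a step size $o(1/n)$.

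Stability thresholds for random linear systems go back to May [5] and, with correlations, to [6]. Learning in random games with correlated payoffs is studied in [7], and the effect of a common delay on May's threshold in [8]. For one random matrix with a variance profile, the self-consistent equation used below appears in [9]. Here the network produces a different delay distribution for each pair of players. This leads to a nonlinear eigenvalue problem that has to be controlled uniformly over networks. We use the spectral comparison theorems of [10], [11] and a Fock space factorization in the spirit of [12]. A subharmonicity argument then shows that an eigenvalue actually lies at the predicted edge.

Section II describes the model and Section III states the results, which are proved in Section IV. Section V compares them with known rates, Section VI gives examples, and Section VII concludes.

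**Notations.** We write $\rho(A)$ for the spectral radius and $A\circ B$ for the entrywise product. The norms $\|A\|$, $\|A\|_{\rm Fro}$, $\|A\|_1$, $\|A\|_\infty$ are the spectral norm, the Frobenius norm, and the largest absolute column and row sums. The letter $K$ denotes constants independent of $n$, which may change from line to line. Estimates are asserted for all large $n$, and "w.h.p." means with probability tending to one.

## II. Problem Formulation

Player $i\in[n]$ chooses $x_i\in\mathbb R$ and has the cost

$$J_i(x)=\tfrac12x_i^2+b_ix_i+x_i\sum_{j\ne i}c_{ij}x_j .$$

The game mapping is $\mathbf F(x)=(I+C)x+b$, where $C=[c_{ij}]$ has zero diagonal and $b$ is arbitrary.

**Assumption 1.** The pairs $\sqrt n\,(c_{ij},c_{ji})$, $i<j$, are independent copies of a fixed centered random vector. Its components have variance $s^2>0$ and correlation $\tau\in(-1,1)$. It is either Gaussian, or has bounded support and a bounded density.

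Almost surely $I+C$ is invertible, so the game has the unique Nash equilibrium $x^*=-(I+C)^{-1}b$. The limits $\tau\to1$ and $\tau\to-1$ correspond to potential games and to pairwise zero-sum interactions. We put $\kappa=s(1+|\tau|)$.

**Remark 1.** The spectrum of $C$ asymptotically fills the ellipse with real semi-axis $s(1+\tau)$ and imaginary semi-axis $s(1-\tau)$ [13], [14]. Thus full-information gradient play converges w.h.p. for small steps if $s(1+\tau)<1$, and diverges for all steps if $s(1+\tau)>1$. The monotonicity constant tends to $1-s\sqrt{2(1+\tau)}$, which is negative in part of the stable range. The game is not diagonally dominant, since $\sum_j|c_{ij}|$ has order $\sqrt n$.

The players communicate through a weight matrix $W=[w_{ij}]$. Let $H_{ij}$ be the expected time for the Markov chain $W$ to reach $j$ from $i$, with $H_{jj}=0$, and let $H=\max_{i,j}H_{ij}$.

**Assumption 2.** The matrix $W$ is deterministic, row stochastic and irreducible. There are constants $w,p>0$ such that $w_{ii}\ge w$ for all $i$ and $H\le n^p$. The step size satisfies $n^{-p}\le\alpha\le w$.

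For example, lazy Metropolis weights on any connected graph satisfy this assumption with $\alpha=w=1/2$. For symmetric $W$ we write $t_{\rm rel}=1/(1-\lambda_2(W))$, where $\lambda_2(W)$ is the second largest eigenvalue.

## III. Nash Equilibria Learning in Random Games

Row $i$ of $\mathbf x^t\in\mathbb R^{n\times n}$ is the estimate $x^t_{(i)}$ of the joint action held by player $i$. The algorithm of [1] is

$$\mathbf x^{t+1}=W\mathbf x^t-\alpha\,\mathrm{Diag}\big(\nabla_1J_1(x^t_{(1)}),\dots,\nabla_nJ_n(x^t_{(n)})\big).\tag{1}$$

Let $\mathbf x^*=\mathbf 1(x^*)^{\mathsf T}$. The error $\mathbf x^t-\mathbf x^*$ evolves by a linear map $\mathcal L$, and we set $q=\rho(\mathcal L)$. For almost every initial state, $\|\mathbf x^t-\mathbf x^*\|_{\rm Fro}^{1/t}\to q$. We say that (1) *converges* if $q<1$ and *diverges* if $q>1$.

The matrix $W_j=W-\alpha e_je_j^{\mathsf T}$ is nonnegative. It describes a random walk that is absorbed with probability $\alpha$ at each visit to $j$. Let $\Theta_j$ be the absorption time and $\pi$ the stationary distribution of $W$. Define

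$$T_{ij}=\mathbb E_i\Theta_j=H_{ij}+\frac1{\alpha\pi_j},\qquad T=\max_{i,j}T_{ij},\qquad q_0=\max_j\rho(W_j).$$

Then $n\le T\le n^K$, and $q_0$ is the value of $q$ when $C=0$. For symmetric weights, $T=H+n/\alpha$. Put

$$\phi_{ij}(z)=\alpha\,[(zI-W_j)^{-1}]_{ij},$$

which equals $\mathbb E_i z^{-\Theta_j}$ for $|z|>q_0$.

**Definition 1.** A point $z$ with $|z|>q_0$ is *admissible* if some $m\in\mathbb C^n$ satisfies

$$\frac1{m_i}=1-\frac{\tau s^2}{n}\sum_{j\ne i}\phi_{ij}(z)\phi_{ji}(z)m_j\quad(i\in[n]),\qquad \rho(V)<1,\tag{2}$$

where $V_{ij}=\frac{s^2}{n}|m_i\phi_{ij}(z)|^2$ for $i\ne j$ and $V_{ii}=0$. We denote by $q_*$ the smallest $r\ge q_0$ such that all $z$ with $|z|>r$ are admissible.

**Definition 2.** A sequence of symmetric networks and step sizes has a *single time scale* if

$$\lim_{R\to\infty}\limsup_{n\to\infty}\ \max_j\frac1n\sum_i\phi_{ij}(1+R/T)=0 .$$

In words, a walk with a uniformly random start is unlikely to be absorbed in time much shorter than $T$. Section VI verifies this for rings, tori and expanders.

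**Theorem 1.** *Let Assumptions 1 and 2 hold, let $\kappa<1$, and fix $a\in(0,1-\kappa)$. Then w.h.p., for all initial states and all $t$,*

$$\|\mathbf x^t-\mathbf x^*\|_{\rm Fro}\le n^K\Big(1-\frac aT\Big)^t\|\mathbf x^0-\mathbf x^*\|_{\rm Fro}.$$

**Theorem 2.** *Let Assumptions 1 and 2 hold with $W$ symmetric. Suppose that either*

*(A) $\tau\ge0$ and $s(1+\tau)<1$, or*

*(B) there is a single time scale.*

*Then $T(\max\{q,q_0\}-q_*)\to0$ in probability. If $\tau\ge0$, then also $T(q-q_*)\to0$ in probability. In case (A),*

$$\frac{1-q}{1-q_*}\to1\quad\text{in probability.}$$

For uncorrelated interactions the formula is explicit. Let $\bar T=n^{-2}\sum_{i,j}T_{ij}$.

**Corollary 1.** *In case (A) with $\tau=0$, the number $q_*$ is the unique root $r>q_0$ of*

$$\rho\Big(\Big[\tfrac{s^2}{n}\big(\mathbb E_i r^{-\Theta_j}\big)^2\,\mathbb 1_{i\ne j}\Big]\Big)=1 .$$

*Moreover, $\frac16\le(1-q_*)\max\{T,\ \bar T/(1-s)\}\le4$ for all large $n$.*

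**Theorem 3.** *Let Assumptions 1 and 2 hold, with $W$ symmetric and a single time scale.*

*(i) If $s(1+\tau)>1$, then (1) diverges w.h.p.*

*(ii) If $t_{\rm rel}/T\to0$ and $s(1+\tau)<1$, then (1) converges w.h.p.*

*(iii) If $t_{\rm rel}\ge\vartheta T$ for a constant $\vartheta>0$, there is $s_1=s_1(\vartheta)$ such that (1) diverges w.h.p. for every $s>s_1$ and every $\tau$. This includes strongly monotone games, obtained when $2s^2(1+\tau)<1$.*

## IV. Proof of Main Results

We first reduce the $n^2$-dimensional dynamics to the $n\times n$ matrix

$$M(z)=I+C\circ\Phi(z),\qquad \Phi=[\phi_{ij}].$$

**Lemma 1.** *We have $q_0\le1-1/T$ and*

$$\det(zI-\mathcal L)=\det M(z)\prod_j\det(zI-W_j).\tag{3}$$

*For $0\le a<1$ and $|z|\ge1-a/T$, we have $|\phi_{ij}(z)|\le1/(1-a)$ and $\|(zI-W_j)^{-1}\|_\infty\le T/(1-a)$. For $|\xi|\le\frac12$,*

$$|\phi_{ij}(1+\xi/T)-1+\xi T_{ij}/T|\le2|\xi|^2.\tag{4}$$

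*Proof.* Write $\mathcal L=\mathcal L_0-\mathcal U\mathcal C$. Here $\mathcal L_0$ multiplies column $j$ by $W_j$, $(\mathcal CE)_i=\sum_jc_{ij}E_{ij}$, and $\mathcal Uy=\alpha\,\mathrm{Diag}(y)$. Since $\mathcal C(zI-\mathcal L_0)^{-1}\mathcal U=C\circ\Phi(z)$, Sylvester's identity gives (3).

The matrix $N_j=(I-W_j)^{-1}$ is nonnegative with row sums $T_{ij}$. Hence $\|N_j\|_\infty\le T$ and $\rho(W_j)=1-1/\rho(N_j)\le1-1/T$. From $(I-W_j)\mathbf 1=\alpha e_j$ we obtain

$$(zI-W_j)^{-1}=(I+(z-1)N_j)^{-1}N_j,\qquad \phi_{\cdot j}(z)=(I+(z-1)N_j)^{-1}\mathbf 1.\tag{5}$$

The Neumann series gives (4) and the two bounds at $z=1-a/T$. These bounds extend to $|z|\ge1-a/T$ because the expansions in $1/z$ have nonnegative coefficients. ∎

For symmetric weights we can approach $q_0$ and remove the poles near it. Let $Z$ be the pseudoinverse of $I-W$, so that $Z\succeq0$, $Z\mathbf 1=0$ and $\|Z\|=t_{\rm rel}$. Direct multiplication shows that

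$$(N_j)_{ik}=Z_{ik}-Z_{ij}-Z_{jk}+Z_{jj}+1/\alpha.$$

Consequently,

$$T_{ij}=\bar T_j-nZ_{ij},\qquad \bar T_j:=nZ_{jj}+n/\alpha\le T,\qquad n(N_j)_{ii}\le T_{ij}+T_{ji}\le 2T.\tag{6}$$

For a constant $R\ge1$, let $\mathbb D_R=\{z:|z-1|\le R/T\}$ and

$$g_j(z)=\prod_{\nu:\ 1-\nu\le2R/T}\frac{z-\nu}{1-\nu},$$

where $\nu$ runs over the eigenvalues of $W_j$ with multiplicity.

**Lemma 2.** *Let $W$ be symmetric. Then $q_0\ge1-2/T$. For each $\delta>0$, both $|\phi_{ij}|$ and $1/|g_j|$ are bounded by a constant on $|z|\ge q_0+\delta/T$. The functions $g_j$ and $g_j\phi_{ij}$ are analytic and bounded by a constant on $\mathbb D_R$, and equal one at $z=1$.*

*Proof.* Since $|Z_{ij}|\le\max_kZ_{kk}$, some $j$ has $\bar T_j\ge T/2$. For this $j$, $\|N_j\|\ge\mathbf 1^{\mathsf T}N_j\mathbf 1/n=\bar T_j$, which gives the bound on $q_0$.

By (5), $\phi_{ij}-1=-(z-1)e_i^{\mathsf T}N_j^{1/2}(I+(z-1)N_j)^{-1}N_j^{1/2}\mathbf 1$. The Cauchy–Schwarz inequality and (6) yield

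$$|\phi_{ij}(z)-1|\le\sqrt2\,T|z-1|\max_\nu\frac{1-\nu}{|z-\nu|}.\tag{7}$$

This is bounded at $z=q_0+\delta/T$, and positivity of the coefficients bounds $|\phi_{ij}|$ for all larger $|z|$.

Since $\operatorname{tr}N_j\le2T$, the product $g_j$ has at most $4R$ factors. Each has modulus at most $1+R$ on $\mathbb D_R$, and at least $\delta/(2R)$ on $|z|\ge q_0+\delta/T$. Eigenvalues not included in $g_j$ satisfy $(1-\nu)/|z-\nu|\le2$ on $\mathbb D_R$. Multiplying (7) by $|g_j|$ finishes the proof. ∎

Next we introduce a deterministic counterpart of $C$. Choose real vectors $h_{ij}$ with $\langle h_{ij},h_{kl}\rangle=\mathbb E c_{ij}c_{kl}$, and let $\mathcal H$ be their complex span. On the Fock space $\bigoplus_{k\ge0}\mathcal H^{\otimes k}$, with unit vector $\Omega$ at level $k=0$, define $\ell_{ij}u=h_{ij}\otimes u$. Then $\ell_{ij}^*\ell_{kl}=\langle h_{ij},h_{kl}\rangle I$ and $\ell_{ij}^*\Omega=0$.

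For a complex matrix $\Psi=[\psi_{ij}]$, put

$$P=\sum_{i\ne j}\psi_{ij}\,e_ie_j^{\mathsf T}\otimes\ell_{ij},\qquad Q=\sum_{i\ne j}\psi_{ij}\,e_ie_j^{\mathsf T}\otimes\ell_{ij}^*,\qquad Y(\Psi)=P+Q .$$

Thus $Y(\Psi)$ is $C\circ\Psi$ with the entries of $C$ replaced by semicircular variables of the same covariance. Let $M_{\rm f}(z)=I+Y(\Phi(z))$. In operator formulas we identify a vector $m$ with $\mathrm{Diag}(m)\otimes I$.

**Lemma 3.** *Let $m\in\mathbb C^n$ have nonzero entries. Set $V_{ij}=\frac{s^2}n|m_i\psi_{ij}|^2\mathbb 1_{i\ne j}$ and*

$$A=\mathrm{Diag}\Big(\frac1{m_i}+\frac{\tau s^2}n\sum_{j\ne i}\psi_{ij}\psi_{ji}m_j\Big)+Y(\Psi).$$

*If $\rho(V)<1$, then $A$ is invertible and*

$$A^{-1}(e_j\otimes\Omega)=m_j\sum_{k\ge0}(-mP)^k(e_j\otimes\Omega).\tag{8}$$

*If $|m_i|,|\psi_{ij}|\le K_0$ and $\rho(V)\le1-1/K_0$, then $\|A^{-1}\|$ is bounded in terms of $K_0$ and $s$ only.*

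*Proof.* The relations for $\ell_{ij}$ give $QmP=\mathrm{Diag}(\frac{\tau s^2}n\sum_{j\ne i}\psi_{ij}\psi_{ji}m_j)$. Therefore

$$A=(I+Qm)\,m^{-1}(I+mP).$$

Let $V'_{ij}=\frac{s^2}n|\psi_{ij}m_j|^2\mathbb 1_{i\ne j}$. This matrix is similar to $V$. For every vector $d$,

$$(mP)^*d\,(mP)=\mathrm{Diag}(V^{\mathsf T}d),\qquad (Qm)\,d\,(Qm)^*=\mathrm{Diag}(V'd).\tag{9}$$

Hence $\|(mP)^k\|^2=\|V^k\|_1$ and $\|(Qm)^k\|^2=\|V'^k\|_\infty$. Both Neumann series converge, and

$$\|A^{-1}\|\le\max_i|m_i|\sum_k\|V^k\|_1^{1/2}\sum_k\|V'^k\|_\infty^{1/2}.\tag{10}$$

Since $Q$ annihilates level zero, (8) follows.

For the uniform bound we use Carleman's inequality [15, Section XI.6]: a matrix $X$ with eigenvalues $\lambda_l\ne1$ satisfies

$$\|(I-X)^{-1}\|\prod_l|(1-\lambda_l)e^{\lambda_l}|\le e^{(1+\|X\|_{\rm Fro}^2)/2}.$$

Take $X=V/\zeta$ with $|\zeta|=1-1/(2K_0)$. The entries of $V$ are $O(1/n)$, so $\sum_l|\lambda_l|^2\le\|X\|_{\rm Fro}^2\le K$. Also $|\lambda_l|\le1-1/(2K_0)$, so the product is at least $\exp(-K_0\sum_l|\lambda_l|^2)$. Cauchy's formula now gives $\|V^k\|\le K|\zeta|^k$.

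Using the entrywise bound once more,

$$\|V^{k+1}\|_1\le Kn^{-1/2}\|\mathbf 1^{\mathsf T}V^k\|\le K|\zeta|^k.$$

The same argument applies to $V'$, and (10) is bounded. ∎

At an admissible point, Lemma 3 applies with $A=M_{\rm f}(z)$. By (8),

$$m_j(z)=\langle e_j\otimes\Omega,\ M_{\rm f}(z)^{-1}(e_j\otimes\Omega)\rangle.\tag{11}$$

Thus the solution of (2) is unique, and it is analytic on $|z|>q_*$, including at infinity.

To return to the random matrix we use the following result. It combines the two-sided Gaussian bound of [10] with the spectrum universality theorem of [11].

**Fact.** *Let $X=A_0+\sum_kX_k$ be a $d\times d$ Hermitian matrix, with $A_0$ deterministic and the $X_k$ independent, centered and Hermitian. Suppose $\|X_k\|\le L$, or suppose the $X_k$ are Gaussian and put $L=0$. Let $\sigma^2=\|\mathbb E(X-A_0)^2\|$, and let $v^2$ be the norm of the covariance matrix of the entries of $X$. Let $X_{\rm f}$ be the semicircular model with the same mean and covariance. For $t\ge0$, with probability at least $1-(d+1)e^{-t}$, the Hausdorff distance between the spectra of $X$ and $X_{\rm f}$ is at most a universal constant times*

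$$(v\sigma)^{1/2}(\ln d)^{3/4}+vt^{1/2}+L^{1/3}\sigma^{2/3}t^{2/3}+Lt .$$

Write $\sigma_{\min}(A)=\|A^{-1}\|^{-1}$, with value zero if $A$ is not invertible.

**Lemma 4.** *(a) Let $D$ and $\Psi$ be deterministic, with $|\psi_{ij}|\le K$. With probability at least $1-3ne^{-\ln^2n}$,*

$$|\sigma_{\min}(D+C\circ\Psi)-\sigma_{\min}(D+Y(\Psi))|\le n^{-1/7}.$$

*(b) Let $r\in[\frac12,2]$ and fix $\delta>0$. Suppose the $\phi_{ij}$ are analytic and bounded by a constant on $|z|\ge r-\delta/T$, and $\|M_{\rm f}(z)^{-1}\|\le K_0$ on $|z|\ge r$. Then w.h.p. $\|M(z)^{-1}\|\le2K_0$ for all $|z|\ge r$.*

*Proof.* The number $\sigma_{\min}(A)$ is the distance from zero to the spectrum of $\left(\begin{smallmatrix}0&A\\A^*&0\end{smallmatrix}\right)$. Apply the Fact to this dilation, with one summand for each pair of players. Here $\sigma=O(1)$ and $v,L=O(n^{-1/2})$. Taking $t=\ln^2n$ proves (a).

For (b), Cauchy's estimate shows that the $\phi_{ij}$ are $O(T)$-Lipschitz functions of $1/z$ on the disc $|1/z|\le1/r$. Also $\|C\|_{\rm Fro}\le n$ w.h.p. Apply (a) on a net of this disc with mesh $1/(n^2T)$. The net has polynomial size, so a union bound suffices. ∎

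**Lemma 5.** *(a) If $|z|>q_0$ and $\kappa\max_{i,j}|\phi_{ij}(z)|\le\kappa'<1$, then $z$ is admissible, with $|m_i|\le2$ and $\rho(V)\le\kappa'^2$.*

*(b) Let $W$ be symmetric with a single time scale. For each $\delta>0$ there is a constant $R$ such that all $z$ with $|z|\ge q_0+\delta/T$ and $|z-1|\ge R/T$ are admissible, with $|m_i|\le2$ and $\rho(V)\le\frac12$.*

*(c) At any admissible point, put $B_{ij}=\frac{s^2}nm_im_j\phi_{ij}\phi_{ji}\mathbb 1_{i\ne j}$. Then $\sum_{i,j}|B_{ij}|\le n$ and $\|m\|\le2\sqrt n$.*

*Proof.* (a) If $|m_j|\le1+|\tau|$ for all $j$, the term subtracted in (2) has modulus at most $|\tau|/(1+|\tau|)$. The reciprocal of the right side of (2) therefore maps this polydisc into itself. Brouwer's theorem gives a solution, and $V_{ij}\le\kappa'^2/n$.

(b) The eigenvalues $\nu$ of $W_j$ lie in $[w-1,1)$. For $|z|\ge1-2/T$,

$$|z-\nu|\ge\tfrac w2(1-\nu)-\tfrac2T,\qquad |z-\nu|\ge|z-1|-(1-\nu).$$

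Add $4/w$ times the first inequality to the second. For $R\ge16/w$ this gives $|z-\nu|\ge(R/T+1-\nu)/K$, with $K$ depending only on $w$. By (5) and the spectral theorem,

$$\frac1n\sum_i|\phi_{ij}(z)|^2\le\frac{K^2}n\sum_i\phi_{ij}(1+R/T).$$

For large $R$, the right side is as small as we wish, uniformly in $j$. The $\phi_{ij}(z)$ are bounded by Lemma 2, so we can ensure that $\frac{s^2}n\sum_j|\phi_{ij}\phi_{ji}|\le\frac14$ for all $i$. Brouwer's theorem then applies on the polydisc of radius two. Enlarging $R$ makes the column sums of $V$ at most $\frac12$.

(c) The symmetric matrix $S=[|B_{ij}|]$ has entries $\sqrt{V_{ij}V_{ji}}$. The Cauchy–Schwarz inequality over closed paths gives $\operatorname{tr}S^{2k}\le\operatorname{tr}V^{2k}$, so $\|S\|\le\rho(V)<1$. This proves the first claim. Equation (2) reads

$$m_i=1+\tau\sum_jB_{ij},\tag{12}$$

so $\|m\|\le\|\mathbf 1\|+\|S\mathbf 1\|\le2\sqrt n$. ∎

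The definition of $q_*$ contains no quantitative margin. The next lemma provides one, uniformly over networks.

**Lemma 6.** *Under the conditions of Theorem 2, $|q_*-1|\le K/T$. For each $\delta>0$, $\|M_{\rm f}(z)^{-1}\|\le K_\delta$ on $|z|\ge q_*+\delta/T$.*

*Proof.* Use Lemma 5(a) in case (A) and Lemma 5(b) in case (B). They give a radius $r_1=1+R/T$ and a constant $\rho_1<1$ such that all $|z|\ge r_1$ are admissible, with $|m_i|\le2$ and $\rho(V)\le\rho_1$. Thus $1-2/T\le q_*\le r_1$. By Lemmas 2 and 3, it remains to bound $|m_i|$ and $1/(1-\rho(V))$ for $q_*+\delta/T\le|z|<r_1$.

Let $r'=q_*+\delta/(2T)$. On $|z|>r'$, Lemma 2, Lemma 5(c) and (2) give $|1/m_i|\le K_1$. So $\ln(K_1|m_i|)$ is nonnegative and harmonic there. Apply Harnack's inequality in the disc with center $r_1z/|z|$ and radius $r_1-r'\le(R+2)/T$. The point $z$ is at distance at least $\delta/(2T)$ from its boundary, so $|m_i(z)|\le K_\delta$.

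The function $f_k=\mathbf 1^{\mathsf T}V^k\mathbf 1$ is a sum of squared moduli of analytic functions, so $\ln f_k$ is subharmonic. Since $f_{2k}\le f_k^2$, the functions $2^{-l}\ln f_{2^l}$ decrease to $\ln\rho(V)$. Hence $\ln\rho(V)$ is subharmonic, and it is negative on $|z|>q_*$. The maximum principle on the annulus gives

$$\ln\rho(V(z))\le\frac{\ln(|z|/q_*)}{\ln(r_1/q_*)}\ln\rho_1\le-\frac1{K_\delta}.\qquad∎$$

For the matching lower bound, define $\tilde M=M\,\mathrm{Diag}(g_j)$ and $\tilde M_{\rm f}=M_{\rm f}\,\mathrm{Diag}(g_j)$. By Lemma 2, both are analytic on $\mathbb D_R$. By (3), every zero of $\det\tilde M$ in $\mathbb D_R$ is an eigenvalue of $\mathcal L$.

**Lemma 7.** *Under the conditions of Theorem 2, suppose that $\tau\ge0$, or that $q_*\ge q_0+\varepsilon/T$ for a constant $\varepsilon>0$. Then, for a large enough constant $R$, there is a deterministic point $z_*$ with $|z_*|=q_*$ and $|z_*-1|\le(R/4-1)/T$ at which $\tilde M_{\rm f}$ is not invertible.*

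*Proof.* We begin with a continuation principle. Suppose $M_{\rm f}$ is invertible on a connected open set $U\subset\{|z|>q_0\}$ that contains $\{|z|>q_*\}$. Define $m$ on $U$ by (11). By analyticity, (12) holds on $U$, which forces $m_j\ne0$. The identity (8) also persists at each level $k$ separately. Its terms are orthogonal, so (9) gives

$$|m_j|^2\sum_k(\mathbf 1^{\mathsf T}V^k)_j<\infty\qquad\text{for every }j.$$

Hence $\rho(V)<1$, and all points of $U$ are admissible.

If $q_*>q_0$, it follows that $M_{\rm f}$ is singular at some $z_*$ with $|z_*|=q_*$. If $\tau<0$, we are in case (B), and Lemma 5(b) gives $|z_*-1|\le K/T$.

Let $\tau\ge0$. We show that $z_*=q_*$ works. Solving (12) recursively shows that each $m_i$ has nonnegative coefficients as a series in $1/z$, with constant term one.

Suppose first that $q_*>q_0$ and that $M_{\rm f}(q_*)$ is invertible. Then $q_*$ is admissible by the continuation principle. For $|z|>q_*$ we have $|m_i(z)|\le m_i(q_*)$ and $|\phi_{ij}(z)|\le\phi_{ij}(q_*)$. By (10), $M_{\rm f}^{-1}$ is bounded on $|z|>q_*$. So $M_{\rm f}$ is invertible on the whole circle $|z|=q_*$, a contradiction.

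If instead $q_*=q_0$, choose $j$ with $\rho(W_j)=q_0$. As $r\downarrow q_0$, the matrix element $m_j(r)/g_j(r)$ of $\tilde M_{\rm f}(r)^{-1}$ is unbounded, because $m_j(r)\ge1$ and $g_j(q_0)=0$. Thus $\tilde M_{\rm f}(q_0)$ is not invertible. ∎

Lemma 4 makes $\tilde M(z_*)$ nearly singular. For a non-normal system, this alone does not produce a nearby eigenvalue. The next lemma shows that there is one.

**Lemma 8.** *In the setting of Lemma 7, for each fixed $\eta\in(0,1)$, w.h.p. $\mathcal L$ has an eigenvalue within $\eta/T$ of $z_*$.*

*Proof. Step 1: choice of a circle.* Let $f$ be one of the functions $g_j$, $g_j\phi_{ij}$. It is bounded on $\mathbb D_R$ and $f(1)=1$. By Jensen's formula it has at most $K$ zeros $z_l$ in $\mathbb D_{R/2}$. The quotient $f(z)/\prod_lT(z-z_l)$ is bounded on $\mathbb D_R$, has no zeros in $\mathbb D_{R/2}$, and is bounded away from zero at $z=1$. By Harnack's inequality it is bounded away from zero on $\mathbb D_{R/4}$.

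There are $O(n^2)$ zeros in total. We can therefore choose a deterministic closed disc $\Delta$, centered at $z_*$ and of radius between $\eta/(2T)$ and $\eta/T$, whose boundary is at distance at least $1/(Kn^2T)$ from all of them. Then $|f|\ge n^{-K}$ on $\partial\Delta$ for every such $f$.

*Step 2: a polynomial bound on the circle.* Fix $z\in\partial\Delta$. The determinant of $\tilde M(z)$ is a polynomial in $C$ that is nonzero at $C=0$, so it is nonzero almost surely. It is affine in each $c_{ij}$. Hence

$$y_{ij}:=g_j\phi_{ij}\,(\tilde M^{-1})_{ji}=\frac{\partial_{c_{ij}}\det\tilde M}{\det\tilde M}$$

is either zero or of the form $1/(c_{ij}-u)$, where $u$ depends only on the other entries. By Assumption 1, $\mathbb P(|y_{ij}|>t)\le K\sqrt n/t$. Thus $\mathbb E|y_{ij}|^{1/2}\le Kn^{1/4}$.

The diagonal entries satisfy $g_i(\tilde M^{-1})_{ii}=1-\sum_{j\ne i}c_{ij}y_{ij}$. With Step 1 and the Cauchy–Schwarz inequality, we obtain a constant $K_2$ such that

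$$\mathbb E\|\tilde M(z)^{-1}\|^{1/4}\le n^{K_2}\qquad(z\in\partial\Delta).\tag{13}$$

*Step 3: subharmonicity.* For a small constant $\delta>0$, cut $\Delta$ by a chord:

$$U=\{z\in\operatorname{int}\Delta:\ \mathrm{Re}\big((z-z_*)\bar z_*/q_*\big)<\delta/T\}.$$

Let $\omega$ be the harmonic measure of $U$ seen from $z_*$, and let $\Gamma$ be the circular part of $\partial U$. By scale invariance, $\omega(\Gamma)\to0$ as $\delta/\eta\to0$, uniformly in $n$. Fix $\delta$ so that $4(K_2+1)\omega(\Gamma)\le\frac18$.

Put $h(z)=\ln\|\tilde M(z)^{-1}\|$. The following three estimates hold w.h.p.

- On the chord, $|z|\ge q_*+\delta/T$. There $h\le K_\delta$ by Lemmas 2, 4(b) and 6.
- By (13) and Markov's inequality, the $\omega$-average of $\|\tilde M^{-1}\|^{1/4}$ over $\Gamma$ is at most $n^{K_2+1}$. Jensen's inequality then gives $\int_\Gamma h\,d\omega\le\frac18\ln n$.
- By Lemmas 4(a) and 7, $h(z_*)\ge\frac17\ln n$.

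If $\det\tilde M$ had no zero in $\Delta$, then $h$ would be subharmonic there. This would imply

$$\tfrac17\ln n\le h(z_*)\le\int_{\partial U}h\,d\omega\le K_\delta+\tfrac18\ln n,$$

which is false for large $n$. ∎

We can now prove the theorems.

*Proof of Theorem 1.* Let $r=1-a/T$. By Lemma 1, Lemma 5(a) applies on $|z|\ge r$ with $\kappa'=\kappa/(1-a)<1$. By Lemmas 3 and 4(b), w.h.p. $\|M(z)^{-1}\|\le K$ on this region. Hence $q<r$ by (3). With $\mathcal G=(zI-\mathcal L_0)^{-1}$,

$$(zI-\mathcal L)^{-1}=\mathcal G-\mathcal G\,\mathcal U M(z)^{-1}\mathcal C\,\mathcal G .$$

By Lemma 1, this has norm at most $n^K$ on $|z|=r$, w.h.p. Cauchy's formula gives $\|\mathcal L^t\|\le n^Kr^t$. ∎

*Proof of Theorem 2.* Fix $\varepsilon\in(0,1)$. By (3) and Lemmas 4(b) and 6, w.h.p. $q\le q_*+\varepsilon/T$. Also $q_0\le q_*$ by definition.

If $\tau\ge0$ or $q_*\ge q_0+\varepsilon/T$, Lemma 8 gives $q\ge q_*-\varepsilon/T$ w.h.p. Otherwise $q_0>q_*-\varepsilon/T$. This proves the first two claims. In case (A), Lemmas 1 and 5(a) give $1-q_*\ge(1-\kappa)/T$, which proves the third. ∎

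*Proof of Theorem 3.* By Theorem 2, divergence follows once we find a constant $\varepsilon>0$ and, for all large $n$, a non-admissible point with $|z|\ge1+\varepsilon/T$.

*(i)* Suppose no such $\varepsilon$ exists. Then $1+\varepsilon/T$ is admissible along a sequence with $\varepsilon\to0$ and $n\to\infty$. Along it, $\phi_{ij}\to1$ uniformly by (4), and $m$ is real by uniqueness.

Let $\bar m$ be the mean of the $m_i$, and put $u=1-\tau s^2\bar m$. Since $\|m\|\le2\sqrt n$, equation (2) gives $1/m_i=u+o(1)$ uniformly in $i$, and $|u|\ge\frac12-o(1)$. Thus

$$u+\tau s^2/u=1+o(1),$$

and $\rho(V)<1$ gives $|u|\ge s-o(1)$. But $|u+\tau s^2/u|\ge s(1+\tau)>1$ for all real $u$ with $|u|\ge s$. This is a contradiction.

*(ii)* By Theorem 1 we may assume $\tau<0$. By Lemma 4(b), it suffices to bound $M_{\rm f}(z)^{-1}$ on $|z|\ge1$. Lemmas 3 and 5(b) do this outside some $\mathbb D_R$. So let $z=1+\xi/T$ with $|\xi|\le R$ and $|z|\ge1$. Then $\mathrm{Re}\,\xi\ge-o(1)$.

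With $G=(zI-W)^{-1}$ and $Z_z=Z(I+(z-1)Z)^{-1}$, the Sherman–Morrison formula gives

$$\phi_{ij}=\frac{G_{ij}}{1/\alpha+G_{jj}}=\frac{1+(z-1)n(Z_z)_{ij}}{d_j},\qquad d_j=1+(z-1)\Big(\frac n\alpha+n(Z_z)_{jj}\Big).\tag{14}$$

Since $|z-1|\,t_{\rm rel}\to0$, we have $d_j=1+\xi\bar T_j/T+o(1)$.

The rows and columns of the symmetric matrix $(z-1)nZ_z$ have mean square at most $Kn(Z^2)_{jj}/T^2\le Kt_{\rm rel}/T\to0$. By (9) with $m=d=\mathbf 1$, this matrix contributes $o(1)$ to $Y$ in operator norm. Hence

$$M_{\rm f}(z)\,\mathrm{Diag}(d_j)=\mathrm{Diag}(d'_j)+Y(\mathbf 1\mathbf 1^{\mathsf T})+o(1),\qquad \mathrm{Re}\,d'_j\ge1 .\tag{15}$$

By Brouwer's theorem, there is $\bar m$ in the closed right half of the unit disc that equals the mean of the numbers $m_j=1/(d'_j+|\tau|s^2\bar m)$. Put

$$\beta=1+|\tau|s^2\,\mathrm{Re}\,\bar m,\qquad v^2=\frac{s^2}n\sum_j|m_j|^2.$$

Then $|m_j|\le1/\beta$ and $\mathrm{Re}\,m_j\ge\beta|m_j|^2$. It follows that $v\le s/\beta$ and $\beta\ge1+|\tau|\beta v^2$, so

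$$v+s|\tau|v^2\le s.$$

Since $s(1-|\tau|)<1$, this bounds $v$ by a constant less than one.

For these $m_j$ and $\Psi=\mathbf 1\mathbf 1^{\mathsf T}$, we have $\rho(V)\le v^2$. The operator $A$ of Lemma 3 therefore has a bounded inverse, and it differs from (15) by $o(1)$. The $d_j$ are bounded, so $M_{\rm f}(z)^{-1}$ is bounded as well.

*(iii)* Let $z=1+\varepsilon(1+\mathrm i)/T$ with $\varepsilon$ small. By (4) and (6), the product $\phi_{ij}\phi_{ji}$ has modulus in $[\frac12,1]$ and argument

$$\chi_{ij}=-\varepsilon(\bar T_i+\bar T_j-2nZ_{ij})/T+O(\varepsilon^2).$$

For independent uniform indices $i,j,k,l$, let $X=\chi_{ij}-\chi_{ik}-\chi_{lj}+\chi_{lk}$. The terms $\bar T$ cancel in $X$, and the four entries of $Z$ are uncorrelated because $Z\mathbf 1=0$. We can thus fix $\varepsilon=\varepsilon(\vartheta)$ so that $|X|\le\pi$ and

$$(\mathbb EX^2)^{1/2}\ge4\varepsilon\|Z\|_{\rm Fro}/T-O(\varepsilon^2)\ge\varepsilon\vartheta.\tag{16}$$

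Suppose $z$ is admissible and $s>2$. By Lemma 5(c), $\frac1n\sum_i|m_i|\le2/s$ for large $n$. Then (12) gives $1\le(1+2s)|m_i|$, so $|B_{ij}|\ge1/(18n)$ for $i\ne j$.

Summing (12) over $i$ gives $-\tau\,\mathrm{Re}\sum_{i,j}B_{ij}\ge n(1-2/s)$, whereas $\sum_{i,j}|B_{ij}|\le n$. With $\varsigma=-\operatorname{sign}\tau$, we obtain $\sum_{i,j}(|B_{ij}|-\varsigma\,\mathrm{Re}B_{ij})\le2n/s$. Consequently

$$\frac1{n^2}\sum_{i\ne j}\Big|\frac{B_{ij}}{|B_{ij}|}-\varsigma\Big|^2\le\frac{72}s .$$

For distinct indices, $e^{\mathrm iX}$ is the phase of $B_{ij}B_{lk}/(B_{ik}B_{lj})$, since the factors $m$ cancel. Therefore

$$(\mathbb E|e^{\mathrm iX}-1|^2)^{1/2}\le4\sqrt{72/s}+o(1).$$

This contradicts (16) once $s$ exceeds a constant depending only on $\vartheta$. ∎

## V. Comparison with Worst-Case Convergence Rates

Fix $\tau\ge0$ and $s$ with $2s^2(1+\tau)<1$. Then w.h.p. the game is strongly monotone, with monotonicity and Lipschitz constants of order one, so the earlier results apply. Let $W$ be symmetric.

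The analysis in [1] certifies a step of order $1/(n^2t_{\rm rel})$ and a time constant $1/(1-q)$ of order $n^3t_{\rm rel}$. For the variant in [3], the step has order $1/t_{\rm rel}$ and the time constant has order $nt_{\rm rel}$. The step size conditions of [4] give a time constant of order $n^2t_{\rm rel}$.

By Theorem 2 and the bounds $(1-\kappa)/T\le1-q_*\le2/T$, the true time constant of (1) in the random game has order $H+n/\alpha$. The table uses lazy simple random walk weights and standard values of $H$ and $t_{\rm rel}$ [16].

| Network | Bound in [1] | Bound in [3] | True order, $\alpha=\frac12$ |
|---|---|---|---|
| Ring | $n^5$ | $n^3$ | $n^2$ |
| Two-dimensional torus | $n^4$ | $n^2$ | $n\log n$ |
| Three-dimensional torus | $n^{11/3}$ | $n^{5/3}$ | $n$ |
| Regular expander | $n^3$ | $n$ | $n$ |

The earlier bounds hold for all strongly monotone games with these constants. The last column concerns random games only. It is two-sided, and it remains valid in the non-monotone part of the range $s(1+\tau)<1$.

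## VI. Examples

We apply Theorem 3 to the networks in the table. By (14), for $u>0$,

$$\frac1n\sum_i\phi_{ij}(1+u)=\frac1{u\,\big(n/\alpha+nG_{jj}(1+u)\big)}.\tag{17}$$

*Expanders and tori of fixed dimension at least two.* Here $t_{\rm rel}=o(T)$ and $\min_j\bar T_j\ge T/K$. At $u=R/T$, the expression (17) is at most $(1+o(1))T/(R\bar T_j)$, so there is a single time scale. By Theorem 3, for every $\tau\in(-1,1)$ and every step allowed by Assumption 2, the stability threshold is $s(1+\tau)=1$, as under full information.

The condition $t_{\rm rel}=o(T)$ parallels Aldous's condition for approximately exponential hitting times [17]. It makes the delay with which a player learns an action nearly independent of her position.

*The ring.* Here $t_{\rm rel}\asymp n^2$ and $T\asymp n^2+n/\alpha$. The eigenvalues of $I-W$ are $\sin^2(\pi k/n)$, so $nG_{jj}(1+u)\ge n/(K\sqrt u)$ for $u\le1$. Hence (17) is $O(R^{-1/2})$ at $u=R/T$, and there is again a single time scale.

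If $n\alpha\to0$, the threshold is the full-information one. If $n\alpha$ is bounded away from zero, the algorithm diverges for some strongly monotone ensembles with $\tau<0$. By Theorem 1, this cannot happen when $\tau\ge0$.

## VII. Conclusion

In the random quadratic games considered here, partial information does not shrink the stable range of gradient play when $\tau\ge0$. A constant step suffices, and for symmetric weights the asymptotic rate is determined by absorption times of a random walk. When $\tau<0$, on symmetric networks with a single time scale, the ratio $t_{\rm rel}/T$ decides whether the whole range survives.

Several cases remain open. For nonsymmetric weights we proved only the bound of Theorem 1. For $\tau<0$, Theorem 2 does not identify $q$ when it is smaller than $q_0$. Unequal curvatures, interactions with nonzero mean, and constrained action sets are also left for future work.

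## Appendix

*Proof of Corollary 1.* For $\tau=0$ we have $m=\mathbf 1$ and $V(z)\le V(|z|)$ entrywise. The function $\rho(V(r))$ is continuous and strictly decreasing, and it tends to zero as $r\to\infty$. It tends to infinity as $r\downarrow q_0$, because some product $\phi_{ij}\phi_{ji}$ with $i\ne j$ does. This gives the equation for $q_*$.

By (6), $\frac1n\sum_jT_{ij}=\bar T$ for every $i$. For $q_0<r\le1$, equation (5) reads

$$\phi_{\cdot j}=\mathbf 1+(1-r)N_j\phi_{\cdot j}.$$

Suppose $1-r\le1/(2T)$. Then $1\le\phi_{ij}\le2$, so $\phi_{ij}^2\le1+6(1-r)T_{ij}$. The row sums of $V$ are at most $s^2(1+6(1-r)\bar T)$. This is less than one when $6(1-r)\bar T\le1-s$, which proves the lower bound on $1-q_*$.

Conversely, $\phi_{ij}^2\ge1+2(1-r)T_{ij}$ and $T_{ii}\le T_{ij}$. The smallest row sum of $V(q_*)$ is at most one, so

$$s^2(1-1/n)\big(1+2(1-q_*)\bar T\big)\le1 .$$

For $s\ge\frac12$ and large $n$, this yields $1-q_*\le4(1-s)/\bar T$. Lemma 2 gives $1-q_*\le2/T$ for every $s$, and this implies the same inequality when $s<\frac12$. Together these prove the upper bound. ∎
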